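# Limit Shapes of the Generalized Inverse Gaussian-Poisson Distribution: Sharp Convergence, Classification and Fixed Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized inverse Gaussian-Poisson (GIGP) distribution, with parameters $\nu,\alpha,\theta$, is a standard model for the numbers of items produced by independent sources. Bogachev, Nuermaimaiti and Voss showed that, for fixed $\nu\ge-1$ and $\alpha$, with $\theta\to1$ and enough sources, the scaled Young diagram of a sample approaches an incomplete gamma function. We extend their theorem to all varying parameters for which $\nu$ and $\alpha^2(1-\theta)$ stay bounded. We find the exact order of the uniform error away from the origin, and a necessary and sufficient condition for the relative error to vanish on a growing interval. These results also hold when the sample is conditioned on its total number of items being equal to its expectation. For unconditioned samples we determine all possible limit shapes, with no restriction on the parameters. For fixed $\nu$ and $\alpha$, we determine exactly which numbers of sources and items give the incomplete gamma shape, and we compute the Gaussian fluctuations in that regime.

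*MSC 2020:* Primary 62E17; Secondary 60F05, 60C05

## 1. Introduction

Count data often record how many *items* each of $M$ *sources* has produced: papers by authors, citations by papers, or specimens by species. Sichel's GIGP distribution [17] describes such data by a Poisson law with a generalized inverse Gaussian rate. It has a shape parameter $\nu$, a parameter $\alpha$ that suppresses small counts, and a parameter $\theta\in(0,1)$ that cuts off large ones.

Ranking the sources by output gives a *Young diagram*, whose area is the total number of items. As in the theory of integer partitions [19], one may ask for its *limit shape*. Let $Y(x)$ be the number of sources with at least $x$ items. Bogachev, Nuermaimaiti and Voss [3, Theorem 4.1] proved that, for fixed $\nu\ge-1$ and $\alpha$, and explicit scaling coefficients $A$ and $B$,
$$
\sup_{x\ge\delta}\bigl|B^{-1}Y(Ax)-\varphi_\nu(x)\bigr|\xrightarrow{\rm p}0,\qquad \varphi_\nu(x):=\int_x^\infty s^{\nu-1}e^{-s}\,ds, \tag{1.1}
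$$
for every $\delta>0$, provided that $A,B\to\infty$. We know of no later strengthening of this theorem.

Several questions remain. The limit (1.1) has no rate, and it does not control the relative error in the tail, which is what a logarithmic plot displays. The parameter $\alpha$ is absent from the limit, so other shapes may appear when it varies. Finally, the classical limit shape problem concerns diagrams of a *given* area, whereas the area in (1.1) is random. Conditioning on the area is also statistically natural, since it eliminates $\theta$.

Related models have been studied in some detail. Incomplete gamma shapes were obtained by Erlihson and Granovsky [6] for expansive Gibbs partitions, and by Peyen, Bogachev and Martin [16] for short partitions into powers. Fatkullin and Xue [7] classified the limit shapes of grand canonical set partitions with a fixed, regular energy function, finding step functions and incomplete gamma functions. In these works the index of the incomplete gamma function is non-negative.

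Power-law variables conditioned on their sum form a well-known allocation model, surveyed by Janson [13]. Pavlov and Cheplyukova [15] treated the maximum and individual multiplicities. Armendáriz and Loulakis [2] treated the supercritical phase. Armendáriz, Grosskinsky and Loulakis [1] analysed the maximum near the critical density when the variance is finite.

Our results are as follows.

- Theorem 4.1 strengthens (1.1) uniformly over bounded $\nu$ and $\alpha^2(1-\theta)$, including $\nu<-1$. It gives an exponential bound for the relative error, a criterion for that error to vanish, and the exact rate $A^{-1}+B^{-1/2}$. It applies both to independent samples and to samples whose area is fixed at its expected value.
- Theorem 4.4 lists all limit shapes of independent GIGP samples. It shows that the boundedness assumption above excludes only rectangles.
- For fixed $\nu$ and $\alpha$, Theorem 6.1 approximates the diagram of given area for every number of sources and items. This yields a necessary and sufficient condition for the shape $\varphi_\nu$ to appear (Corollary 6.2).

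Several tools are classical. The generalized inverse Gaussian law is a generalized gamma convolution [9, 4], and we use the discrete counterpart of this fact. Comparing a conditioned subsample with an independent one through a local limit theorem is a standard device (cf. [5, 10]). Martingale bounds for ratios of empirical distribution functions go back at least to Wellner [20]. Our main observation is that the convolution structure gives a local limit theorem that is uniform over the whole GIGP family. Where that theorem does not apply, monotonicity estimates take its place.

Sections 2 and 3 introduce the model and prove the local estimates. The main theorem and the classification are in Section 4. Section 5 treats fluctuations, and Section 6 the remaining regimes at fixed area. Section 7 concludes, and Appendix A supplies an integral representation.

## 2. Setting the stage

### 2.1. Item production with a free or fixed total

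Under the *free* law $\mathsf P$, the outputs $X_1,\dots,X_M$ are independent, with distribution $(f_j)$ on $\mathbb N_0$, mean $\eta$ and variance $\sigma^2$. Put $S_m=X_1+\dots+X_m$ and $N=S_M$. The *fixed-area* law is $\mathsf P_n=\mathsf P(\,\cdot\mid N=n)$, with expectation $\mathsf E_n$.

Limits are taken along sequences of models, with the index suppressed. Positive constants $C,c$ may change from line to line. We write $x\asymp y$ if $c\le x/y\le C$, and $x\ll y$ if $x,y>0$ and $x/y\to0$.

### 2.2. Young diagrams and limit shapes

The boundary of the Young diagram and its free expectation are
$$
Y(x)=\#\{i\le M\colon X_i\ge x\},\qquad \mu(x)=M\sum_{j\ge x}f_j .
$$
Let $\varphi\not\equiv0$ be finite and non-increasing on $(0,\infty)$, with $\varphi(\infty)=0$. We call $\varphi$ the *limit shape* under a scaling $a,b\to\infty$ if $Y(ax)/b\to\varphi(x)$ in probability at all continuity points. Values at jumps are disregarded.

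Suppose that $Y(x)-\mu(x)$ has mean absolute value at most $C(1+\mu(x))^{1-c}$. Under $\mathsf P$ this holds with $c=1/2$. Then $(b+Y(ax))/(b+\mu(ax))\to1$ in mean, so
$$
Y(ax)/b\xrightarrow{\rm p}\varphi(x)\quad\Longleftrightarrow\quad \mu(ax)/b\to\varphi(x). \tag{2.1}
$$

## 3. The GIGP model

### 3.1. The GIGP weights

Throughout, either $\alpha>0$ and $\nu\in\mathbb R$, or $\alpha=0$ and $\nu>-1$. Put $\rho=\alpha^2/4$. Let $d=1$ if $\alpha=0$ and $\nu\le0$, and let $d=0$ otherwise. For $j\ge d$ and $0<\theta<1$, define
$$
w_j=\frac1{j!}\int_0^\infty\lambda^{j+\nu-1}e^{-\lambda-\rho/\lambda}\,d\lambda,\qquad W(z)=\sum_{j\ge d}w_jz^j,\qquad f_j=\frac{w_j\theta^j}{W(\theta)} .
$$
For $\alpha>0$ we have $w_j=2(\alpha/2)^{j+\nu}K_{j+\nu}(\alpha)/j!$, where $K$ is the modified Bessel function, so this is Sichel's distribution. For $\alpha=0$ we obtain the boundary cases of [3], zero-truncated when $d=1$. Integration by parts gives
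$$
(j+1)f_{j+1}-jf_j=\bigl(\theta\nu-(1-\theta)j\bigr)f_j+\frac{\rho\theta^2}{j}f_{j-1}\qquad(j\ge2). \tag{3.1}
$$

**Lemma 3.1.** *Let $L\ge1$ and $\omega(y)=(1+\rho/y)^{-L-2}$. For $|\nu|\le L$ and $j\ge L+1$,*
$$
\bigl|w_j-j^{\nu-1}e^{-\rho/j}\bigr|\le Cj^{\nu-2}\omega(j),
$$
*where $C$ depends only on $L$.*

*Proof.* Let $g(y)=e^{-\rho/y}$, and let $G$ have the gamma law with shape $j+\nu$ and unit rate. Then
$$
w_j=\frac{\Gamma(j+\nu)}{j!}\,\mathsf Eg(G),\qquad \frac{\Gamma(j+\nu)}{j!}=j^{\nu-1}\bigl(1+O(1/j)\bigr).
$$
We have $g+y|g'|+y^2|g''|\le C\omega$. The function $\omega$ is non-decreasing, and $\omega(y)\le\omega(j)(1+y/j)^{L+2}$. Hence
$$
|g(y)-g(j)-g'(j)(y-j)|\le C\omega(j)\,j^{-2}(y-j)^2(1+y/j)^{L+2}.
$$
For $y\ge j/2$ this follows from Taylor's formula, while for $y<j/2$ each term on the left is $O(\omega(j))$.

Now $\mathsf E(G-j)=\nu$, $\mathsf E(G-j)^4\le Cj^2$ and $\mathsf E(1+G/j)^{2L+4}\le C$. The Cauchy–Schwarz inequality gives $|\mathsf Eg(G)-g(j)|\le C\omega(j)/j$, as needed. ∎

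Set $A=-1/\log\theta$. For fixed $\nu$ and $\alpha$, the lemma gives $w_j=j^{\nu-1}(1+O(1/j))$. Therefore, as $\theta\to1$,
$$
\sum_j j^kw_j\theta^j\sim\begin{cases}\Gamma(\nu+k)A^{\nu+k}&(\nu+k>0),\\ \log A&(\nu+k=0),\\ \text{a positive constant}&(\nu+k<0).\end{cases} \tag{3.2}
$$

Since $d\eta/d\log\theta=\sigma^2>0$, the mean $\eta=\eta(\theta)$ increases from $d$ to a limit $\eta_c$. Here $\eta_c=\infty$ for $\nu\ge-1$, and $\eta_c=\rho/(|\nu|-1)$ for $\nu<-1$.

The law $\mathsf P_n$ does not depend on $\theta$. When working with it, we take $n>dM$ and always *calibrate* $\theta$ as follows:
$$
M\eta(\theta)=n\quad\text{if }n<M\eta_c,\qquad\qquad \theta=1\quad\text{if }n\ge M\eta_c . \tag{3.3}
$$
In the second case $W(1)<\infty$, so $(f_j)$ is still a probability distribution.

### 3.2. Local estimates for the total output

The next lemma expresses the GIGP law as a generalized negative binomial convolution. It is proved in Appendix A.

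**Lemma 3.2.** *There is a measure $T$ on $(0,1]$, depending on $\nu$ and $\alpha$, with $\int r\,T(dr)<\infty$ and*
$$
W(z)=w_dz^d\exp\Bigl(-\int\log(1-rz)\,T(dr)\Bigr)\qquad(|z|<1).
$$
*For fixed $\nu<0$ and $\alpha$, we have $T[1-t,1]\ge ct^{|\nu|}$ for all small $t>0$.*

Let $\theta<1$ and write $q=\theta r$. Differentiating
$$
\psi(t):=\log\mathsf Ee^{itX_1}=itd+\int\log\frac{1-q}{1-qe^{it}}\,T(dr)
$$
and using $q\le\theta$, we get
$$
\eta-d=\int\frac{q\,T(dr)}{1-q}\le\int\frac{q\,T(dr)}{(1-q)^2}=\sigma^2,\qquad |\psi'''|\le\frac{2\sigma^2}{1-\theta},\qquad|\psi''''|\le\frac{6\sigma^2}{(1-\theta)^2}. \tag{3.4}
$$
Put $\kappa_m=m\sigma^2(1-\theta)^2$.

**Proposition 3.3.** *Let $\theta<1$.*

(a) *Along any sequence of $(\nu,\alpha,\theta,m)$ with $\kappa_m\to\infty$,*
$$
\sup_{k\in\mathbb Z}\Bigl|\sigma\sqrt{2\pi m}\;\mathsf P(S_m=k)-e^{-(k-m\eta)^2/(2m\sigma^2)}\Bigr|\to0 .
$$

(b) *For all $m\ge1$ and all integers $k\ge m\eta$, we have $\mathsf P(S_m=k+1)\le\mathsf P(S_m=k)$.*

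*Proof.* (a) Let $\phi$ be the characteristic function of $(S_m-m\eta)/(\sigma\sqrt m)$. By (3.4),
$$
|\log\phi(t)+t^2/2|\le|t|^3/(3\sqrt{\kappa_m})\to0 .
$$
Next, $q/(1-q)^2\le(1-\theta)^{-2}$. By concavity of the logarithm, for $|t|\le\pi$,
$$
-2\operatorname{Re}\psi(t)=\int\log\Bigl(1+\frac{4q\sin^2(t/2)}{(1-q)^2}\Bigr)T(dr)\ge\sigma^2(1-\theta)^2\log\Bigl(1+\frac{4t^2}{\pi^2(1-\theta)^2}\Bigr).
$$
Consequently, for $|t|\le\pi\sigma\sqrt m$ and $\kappa_m\ge2$,
$$
|\phi(t)|\le\Bigl(1+\frac{4t^2}{\pi^2\kappa_m}\Bigr)^{-\kappa_m/2}\le\frac1{1+2t^2/\pi^2}.
$$
Since $m\sigma^2\ge\kappa_m\to\infty$, the claim follows by Fourier inversion and dominated convergence.

(b) The law $(p_k)$ of $S_m-dm$ has generating function $\exp\sum_{k\ge1}t_k(z^k-1)/k$, where $t_k=m\int q^k\,T(dr)$ is non-increasing. By a theorem of Steutel and van Harn [18], every law of this form is unimodal. At a mode $k$,
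$$
kp_k=\sum_{j=1}^kt_jp_{k-j}\le p_k\sum_{j\ge1}t_j=p_k\,m(\eta-d).
$$
Thus no mode exceeds the mean, which proves (b). ∎

**Corollary 3.4.** *There is an absolute constant $\kappa^*$ with the following property. If $\theta<1$, $n=M\eta$ and $\kappa_M\ge\kappa^*$, then the $\mathsf P_n$-law of any given set of at most $2M/3$ outputs has density at most $2$ with respect to its $\mathsf P$-law.*

*Proof.* For $M-m$ outputs with sum $s$, the density equals
$$
\mathsf P(S_m=n-s)\big/\mathsf P(S_M=n). \tag{3.5}
$$
If $m\ge M/3$, Proposition 3.3(a) bounds this by $\sqrt3+o(1)$ as $\kappa_M\to\infty$. The bound is uniform in $s$ and in all parameters, because the proposition holds along every sequence. ∎

## 4. Limit shapes in the GIGP model

### 4.1. Scaling coefficients and the main theorem

For $\theta<1$, define
$$
A=\frac1{-\log\theta},\qquad B=\frac{MA^\nu}{W(\theta)},\qquad\beta=\frac{\alpha^2}{4A},\qquad\widetilde Y(x)=\frac{Y(Ax)}B .
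$$
The approximating curve is the generalized incomplete gamma function
$$
\varphi_{\nu,\beta}(x)=\int_x^\infty s^{\nu-1}e^{-s-\beta/s}\,ds .
$$

**Assumption 4.1.** The parameters may vary arbitrarily subject to $|\nu|\le L$ and $\beta\le L$, where $L\ge1$ is fixed.

**Assumption 4.2.** The law $\mathsf Q$ of the sample is either $\mathsf P$, or $\mathsf P_n$ with $n=M\eta(\theta)$. In both cases $\theta<1$.

Define the relative error on $[u,v]$, and a function measuring the effect of discreteness, by
$$
D(u,v)=\sup_{u\le x\le v}\Bigl|\frac{\widetilde Y(x)}{\varphi_{\nu,\beta}(x)}-1\Bigr|,\qquad\Delta(x)=\frac1A\Bigl(1+\frac{\varphi_{\nu-1,\beta}(x)}{\varphi_{\nu,\beta}(x)}\Bigr).
$$
The last ratio is a conditional mean of $1/s$ given $s\ge x$. Hence $\Delta$ is decreasing and $\Delta(x)\le(1+1/x)/A$.

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, the following statements hold.*

(a) *There is $C=C(L)$ such that, if $A,B\ge C$, $(L+1)/A\le u\le v$ and $C\Delta(u)\le\varepsilon\le1$, then*
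$$
\mathsf Q\bigl(D(u,v)>2\varepsilon\bigr)\le8\exp\bigl(-\varepsilon^2B\varphi_{\nu,\beta}(v)/18\bigr).
$$

(b) *Let $A\to\infty$, and let $u,v$ vary with $(L+1)/A\le u\le1$ and $v\ge2$. Then $D(u,v)\to0$ in $\mathsf Q$-probability if and only if*
$$
\Delta(u)\to0\qquad\text{and}\qquad B\varphi_{\nu,\beta}(v)\to\infty .
$$

(c) *If $A,B\to\infty$, then for every fixed $\delta>0$,*
$$
\mathsf E_{\mathsf Q}\sup_{x\ge\delta}\bigl|\widetilde Y(x)-\varphi_{\nu,\beta}(x)\bigr|\asymp\frac1A+\frac1{\sqrt B}.
$$

*Remark 4.1.* Fix $\nu$ and $\alpha$. Then $0\le\varphi_\nu-\varphi_{\nu,\beta}\le\beta\varphi_{\nu-1}=O(1/A)$ on $[\delta,\infty)$. For $\nu<0$, the value $W(1)$ is $\rho^\nu\Gamma(-\nu)$ if $\alpha>0$, and $-\Gamma(\nu)$ if $\alpha=0$. Together with (3.2), this shows that $B$ is asymptotically equal to the coefficient of [3] in each of the four cases listed there. So part (c) with $\mathsf Q=\mathsf P$ contains (1.1).

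*Remark 4.2.* For $v\ge2$ we have $\varphi_{\nu,\beta}(v)\asymp v^{\nu-1}e^{-v}$. The conditions in (b) therefore hold if $B\to\infty$, $Au\to\infty$ and $\log B+(\nu-1)\log\log B-v\to\infty$.

The proof occupies Sections 4.2 and 4.3, except for one lower bound, which is given in Section 5.1. In these proofs $\varphi$ stands for $\varphi_{\nu,\beta}$.

### 4.2. Approximation of expected Young diagrams

**Proposition 4.2.** *Under Assumption 4.1, there is $C_1=C_1(L)$ such that, for $A\ge1$ and $x\ge(L+1)/A$,*
$$
\Bigl|\frac{\mu(Ax)}{B\varphi_{\nu,\beta}(x)}-1\Bigr|\le C_1\Delta(x).
$$

*Proof.* Put
$$
k(y)=y^{\nu-1}e^{-\rho/y-y/A},\qquad R(y)=(A^{-1}+y^{-1})\,y^{\nu-1}\omega(y)e^{-y/A}.
$$
Then $|k'|\le CR$, and Lemma 3.1 gives $|w_j\theta^j-k(j)|\le CR(j)\le C\int_j^{j+1}R$. The sum of $k(j)$ over $j\ge Ax$ differs from $\int_{Ax}^\infty k=A^\nu\varphi(x)$ by at most $\int_{Ax}^\infty|k'|$. Since $\mu(Ax)/B=A^{-\nu}\sum_{j\ge Ax}w_j\theta^j$, we obtain
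$$
\Bigl|\frac{\mu(Ax)}B-\varphi(x)\Bigr|\le\frac CA\sum_{\xi\in\{\nu,\nu-1\}}\int_x^\infty s^{\xi-1}(1+\beta/s)^{-L-2}e^{-s}\,ds .
$$
It remains to bound each integral by $C\varphi_{\xi,\beta}(x)$. On $s\ge\beta$ this follows from $e^{-\beta/s}\ge e^{-1}$. If $x<\beta$, the part over $[x,\beta]$ is at most
$$
\int_0^\beta s^{\xi-1}(s/\beta)^{L+2}\,ds\le\beta^\xi\le C\int_\beta^{2\beta}s^{\xi-1}e^{-s-\beta/s}\,ds\le C\varphi_{\xi,\beta}(x),
$$
where we used $\xi+L+2\ge1$ and $\beta\le L$. ∎

In particular, for fixed $0<x<y$ and large $A$,
$$
\mathsf P(Ax\le X_1<Ay)\ge cB/M. \tag{4.1}
$$
One of the intervals $[A,2A)$ and $[3A,4A)$ lies at distance at least $A/2$ from $\eta$. Hence $M\sigma^2\ge cA^2B$. As $1-\theta\ge1/(2A)$, there is $A_0=A_0(L)\ge2$ such that
$$
\kappa_M\ge cB\quad\text{and}\quad M\ge cB\qquad(A\ge A_0). \tag{4.2}
$$

### 4.3. Uniform convergence of random Young diagrams

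The following bounds do not need Assumption 4.1.

**Proposition 4.3.** *Let Assumption 4.2 hold, with $M\ge2$ and $\kappa_M\ge\kappa^*$. Then, for $x\ge0$ and $0<\varepsilon\le1$,*
$$
\mathsf Q\Bigl(\sup_{0\le y\le x}\Bigl|\frac{Y(y)}{\mu(y)}-1\Bigr|>\varepsilon\Bigr)\le8e^{-\varepsilon^2\mu(x)/9}, \tag{4.3}
$$
$$
\mathsf E_{\mathsf Q}\sup_{y\ge x}|Y(y)-\mu(y)|\le9\sqrt{\mu(x)}. \tag{4.4}
$$

*Proof.* Split the sources into two groups, each of size between $M/3$ and $2M/3$. Let $Y_1$ be the diagram of one group and $\mu_1$ its free expectation. We first work under $\mathsf P$.

Given $Y_1(0),\dots,Y_1(j)$, the variable $Y_1(j+1)$ is binomial with parameters $Y_1(j)$ and $\mu_1(j+1)/\mu_1(j)$. Thus $Y_1(j)/\mu_1(j)$ is a martingale in $j$. Apply Doob's inequality to its exponentials. The Chernoff bounds for the binomial variable $Y_1(\lceil x\rceil)=Y_1(x)$ then hold for the running extremes, giving
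$$
\mathsf P\Bigl(\sup_{y\le x}|Y_1(y)/\mu_1(y)-1|>\varepsilon\Bigr)\le2e^{-\varepsilon^2\mu_1(x)/3}\le2e^{-\varepsilon^2\mu(x)/9}.
$$

Next, given $Y_1(x)=k$, the outputs that are at least $x$ form an independent sample of size $k$. The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that $\mathsf P(\sqrt k\sup|F_k-F|>t)\le2e^{-2t^2}$ for the empirical distribution function $F_k$ of such a sample. So the conditional mean of $\sup_{y\ge x}|Y_1(y)-k\mu_1(y)/\mu_1(x)|$ is at most $\sqrt{\pi k/2}$. Adding $\mathsf E|Y_1(x)-\mu_1(x)|\le\sqrt{\mu_1(x)}$, we get
$$
\mathsf E\sup_{y\ge x}|Y_1(y)-\mu_1(y)|\le3\sqrt{\mu_1(x)}.
$$

By Corollary 3.4, passing to $\mathsf Q$ at most doubles both bounds. The relative error of the whole diagram is at most the larger of the relative errors of the two groups, which gives (4.3). Adding the absolute errors gives (4.4), since $6\sqrt2<9$. ∎

*Proof of Theorem 4.1.* (a) Take $C\ge2C_1$ so large that Proposition 4.3 applies, using (4.2). By Proposition 4.2, the ratio $\mu(Ax)/(B\varphi(x))$ is within $\varepsilon/2$ of $1$ for all $x\ge u$. In particular, $\mu(Av)\ge B\varphi(v)/2$. Outside the event in (4.3), taken at the point $Av$, we have $D(u,v)\le\varepsilon+\varepsilon/2+\varepsilon^2/2\le2\varepsilon$.

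(b) The two conditions imply $B\to\infty$, so their sufficiency follows from (a).

Suppose that $B\varphi(v)\le C_2$ along a subsequence. We have $\varphi(u)/\varphi(v)\ge\varphi(1)/\varphi(2)\ge1+c$. Put $t=\min\{c,1/(2C_2)\}$ and choose $v'\in[u,v]$ with $\varphi(v')=(1+t)\varphi(v)$. If $D(u,v)\le t/(4+2t)$, then
$$
0<\tfrac12tB\varphi(v)\le Y(Av')-Y(Av)\le\tfrac32tB\varphi(v)<1 .
$$
This is impossible for an integer, so $D(u,v)$ stays away from zero.

Suppose instead that $\Delta(u)\ge2t>0$ along a subsequence, and put $u'=u+2/(tA)$. For large $A$ we have $u'\le v$ and
$$
t\varphi(u)\le\int_u^\infty\frac{|\varphi'(s)|}{As}\,ds\le\varphi(u)-\varphi(u')+\frac t2\varphi(u).
$$
Thus $\varphi(u')\le(1-t/2)\varphi(u)$. The lattice $A^{-1}\mathbb Z$ cuts $[u,u']$ into at most $2/t+2$ intervals, and $\widetilde Y$ is constant inside each. On one of them $\varphi$ decreases by a factor bounded away from $1$. Again $D(u,v)$ stays away from zero.

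(c) The upper bound follows from Proposition 4.2 and (4.4). For the lower bound $c/A$, note that $|\varphi'|\ge c$ on $[\delta,\delta+1]$, whereas $\widetilde Y$ is constant on intervals of length $1/A$. The lower bound $c/\sqrt B$ is proved in Section 5.1. ∎

### 4.4. Classification of limit shapes

We now drop Assumption 4.1 and allow any scaling.

**Theorem 4.4.** *Under $\mathsf P$, with $\nu,\alpha,\theta,M$ varying arbitrarily, the possible limit shapes are exactly the rectangles $c_0\mathbf 1_{(0,x_0]}$ and the functions*
$$
\varphi(x)=c_0\int_x^\infty s^{\nu_0-1}e^{-p_1s-p_2/s}\,ds. \tag{4.5}
$$
*Here $c_0,x_0>0$, $p_1,p_2\ge0$ and $\nu_0\in\mathbb R$, with $\nu_0<0$ if $p_1=0$. The shape (4.5) occurs under the scaling $a,b\to\infty$ if and only if*
$$
\nu\to\nu_0,\qquad a(1-\theta)\to p_1,\qquad\frac\rho a\to p_2,\qquad\frac{Ma^\nu}{b\,W(\theta)}\to c_0. \tag{4.6}
$$

Conditions (4.6) give $A\to\infty$ and $\beta\to p_1p_2$. So every non-rectangular limit shape falls under Assumption 4.1.

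*Proof.* Let $\varphi$ be a limit shape. By (2.1), the measures $(M/b)\sum_jf_j\delta_{j/a}$ converge vaguely on $(0,\infty)$ to $\Lambda=-d\varphi\ne0$. Take a smooth function $h$ with compact support in $(0,\infty)$. Multiply (3.1) by $(M/b)h(j/a)$ and sum over $j$, summing by parts on the left. Writing $\langle h\rangle=\int h(s)\,\Lambda(ds)$, we obtain
$$
-\langle sh'\rangle+o(1)=\theta\nu\bigl(\langle h\rangle+o(1)\bigr)-a(1-\theta)\bigl(\langle sh\rangle+o(1)\bigr)+\frac{\rho\theta^2}a\bigl(\langle h/s\rangle+o(1)\bigr).
$$

Suppose that the vector $(\theta\nu,\,a(1-\theta),\,\rho\theta^2/a)$ is unbounded. Dividing by its norm and passing to a subsequence gives $(e_0-e_1s+e_2/s)\Lambda=0$ for a unit vector $(e_0,e_1,e_2)$ with $e_1,e_2\ge0$. The factor in brackets has at most one positive zero. Hence $\Lambda$ is a point mass and $\varphi$ is a rectangle.

Otherwise, every limit point $(\nu_0,p_1,p_2)$ of this vector satisfies
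$$
(s\Lambda)'=(\nu_0-p_1s+p_2/s)\Lambda
$$
in the sense of distributions. Thus $s^{1-\nu_0}e^{p_1s+p_2/s}\Lambda$ has zero derivative, which gives (4.5). Finiteness of $\varphi$ forces $\nu_0<0$ when $p_1=0$. The function $\varphi$ determines the limit point, so the vector converges. In particular $\theta\to1$, and the first three limits in (4.6) follow.

Whenever those three limits hold, Proposition 4.2 and a change of variable give
$$
\frac{\mu(ax)}b\sim\frac{Ma^\nu}{b\,W(\theta)}\int_x^\infty s^{\nu-1}e^{-(a/A)s-\rho/(as)}\,ds .
$$
The integral converges to the one in (4.5) by dominated convergence. In view of (2.1), this proves both the necessity of the fourth limit and the sufficiency of (4.6).

All the stated values in (4.6) can be achieved by choosing $\alpha>0$ and $\theta$ first, and then $M$ and $b$ large. For a rectangle, take $\alpha=0$, $\theta=1/2$, $\nu=ax_0$ and $M\sim c_0b$. Then $\eta=\nu$ and $\sigma^2=2\nu$, so $X_1/a\to x_0$ in probability. ∎

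## 5. Fluctuations of random Young diagrams

### 5.1. Asymptotic normality and sharpness of the rate

Put
$$
\Xi(x)=\frac{Y(Ax)-\mu(Ax)}{\sqrt B},\qquad\zeta=\frac{N-M\eta}{\sigma\sqrt M}.
$$
The next statement has the usual form of a conditional central limit theorem (cf. [10]). We give a proof because the parameters vary.

**Lemma 5.1.** *Let Assumptions 4.1 and 4.2 hold, with $A,B\to\infty$. Fix $x_1,\dots,x_k>0$ and put $\boldsymbol\Xi=(\Xi(x_i))_{i\le k}$. Suppose that, under $\mathsf P$, $\operatorname{Cov}\boldsymbol\Xi\to\Sigma$ and $\mathsf E(\zeta\boldsymbol\Xi)\to\mathbf g$. Then $\boldsymbol\Xi$ converges in distribution to $\mathcal N(0,\Sigma)$ under $\mathsf P$, and to $\mathcal N(0,\Sigma-\mathbf g\mathbf g^\top)$ under $\mathsf P_n$.*

*Proof.* Each source contributes at most $B^{-1/2}$ in absolute value to each coordinate of $\boldsymbol\Xi$. By (3.4) and (4.2),
$$
\frac{M\,\mathsf E(X_1-\eta)^4}{(M\sigma^2)^2}\le\frac6{\kappa_M}+\frac3M\to0 .
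$$
So Lindeberg's theorem applies to $(\boldsymbol\Xi,\zeta)$ under $\mathsf P$.

Fix $0<t<1/2$, and let $(\boldsymbol\Xi',\zeta')$ be the contribution of the first $M-\lceil tM\rceil$ sources. Under $\mathsf P$, the variables $\zeta'$ and $\boldsymbol\Xi'-\mathbf g\zeta'$ are asymptotically independent and normal, with covariances $1-t$ and $(1-t)(\Sigma-\mathbf g\mathbf g^\top)$.

By Proposition 3.3(a), the density (3.5) of these sources is $t^{-1/2}e^{-\zeta'^2/(2t)}+o(1)$, uniformly. This bounded continuous weight changes only the limit law of $\zeta'$, which becomes $\mathcal N(0,t(1-t))$. Hence, under $\mathsf P_n$, the vector $\boldsymbol\Xi'$ has a centred normal limit with covariance
$$
(1-t)(\Sigma-\mathbf g\mathbf g^\top)+t(1-t)\,\mathbf g\mathbf g^\top .
$$
By Corollary 3.4, $\limsup\mathsf E_n|\boldsymbol\Xi-\boldsymbol\Xi'|^2\le2t\operatorname{tr}\Sigma$. Letting $t\to0$ completes the proof. ∎

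*End of the proof of Theorem 4.1(c).* Take $x_1=\delta$ and $x_2=2\delta$. Every subsequence has a further subsequence along which $\mathsf Q$ is of one type and the limits $\Sigma$ and $\mathbf g$ exist.

The variable $t_1\mathbf 1_{\{X_1\ge A\delta\}}+t_2\mathbf 1_{\{X_1\ge2A\delta\}}$ takes each of the values $0$, $t_1$ and $t_1+t_2$ with probability at least $cB/M$, by (4.1). Hence $\Sigma$ has rank two, and $\Sigma-\mathbf g\mathbf g^\top\ne0$. Under either law, some $\Xi(x_i)$ therefore has a non-degenerate normal limit, and so
$$
\liminf\,\inf_{z\in\mathbb R}\mathsf E_{\mathsf Q}|\Xi(x_i)-z|>0 .
$$
Since $\sqrt B\,(\widetilde Y(x_i)-\varphi(x_i))$ differs from $\Xi(x_i)$ by a non-random amount, the lower bound $c/\sqrt B$ follows. ∎

### 5.2. The limiting covariance

**Theorem 5.2.** *Fix $\nu$ and $\alpha$, and let $A,B\to\infty$ under Assumption 4.2. The finite-dimensional distributions of $(\Xi(x),\,x>0)$ converge to those of a centred Gaussian process. Under $\mathsf P$ its covariance is*
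$$
\Sigma(x,y)=\begin{cases}\varphi_\nu(x\vee y)-\varphi_\nu(x)\varphi_\nu(y)/\Gamma(\nu)&(\nu>0),\\ \varphi_\nu(x\vee y)&(\nu\le0).\end{cases}
$$
*Under $\mathsf P_n$ its covariance is $\Sigma(x,y)-g(x)g(y)$, where*
$$
g(x)=\begin{cases}x^\nu e^{-x}/\sqrt{\Gamma(\nu+1)}&(\nu>0),\\ \varphi_{\nu+1}(x)/\sqrt{\Gamma(\nu+2)}&(-2<\nu\le0),\\ 0&(\nu\le-2).\end{cases}
$$

*Proof.* The free covariance equals $\bigl(\mu(A(x\vee y))-\mu(Ax)\mu(Ay)/M\bigr)/B$. By (3.2), the ratio $B/M$ tends to $1/\Gamma(\nu)$ for $\nu>0$ and to $0$ otherwise. This gives $\Sigma$.

Also by (3.2), $\eta/A\to\max\{\nu,0\}$. Approximating a sum by an integral, we find
$$
\mathsf E\bigl(\zeta\,\Xi(x)\bigr)=\frac{M\sum_{j\ge Ax}(j-\eta)f_j}{\sigma\sqrt{MB}}=\frac{\varphi_{\nu+1}(x)-\max\{\nu,0\}\,\varphi_\nu(x)+o(1)}{\sqrt{M\sigma^2/(A^2B)}} .
$$
In the three cases, (3.2) shows that $M\sigma^2/(A^2B)$ tends to $\Gamma(\nu+1)$, $\Gamma(\nu+2)$ and $\infty$, respectively. For the last case we use $\sigma^2\ge f_0\,\mathsf EX_1^2$, which follows from the Cauchy–Schwarz inequality. Since $\varphi_{\nu+1}(x)-\nu\varphi_\nu(x)=x^\nu e^{-x}$, Lemma 5.1 gives the result. ∎

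Thus fixing the area changes the limiting fluctuations exactly when $\nu>-2$.

*Remark 5.1.* The free case with $-1\le\nu\le0$ is due to [3, Section 5]. The covariance $\varphi_\nu(x\vee y)$ is asserted there for $\nu>0$ as well, on the basis of $\mathsf P(X_1<Ax)\to1$. That limit fails for $\nu>0$, and the second term in $\Sigma$ is then needed.

## 6. Fixed area in the chaotic and condensed regimes

In this section $\nu$ and $\alpha$ are fixed, and constants may depend on them. We now include the case of bounded $B$, called "chaotic" in [3], and the case $n\ge M\eta_c$, where condensation can occur.

### 6.1. A bound for all numbers of sources and items

**Theorem 6.1.** *Fix $\nu$ and $\alpha$, and let $\chi=1/\max\{2,|\nu|\}$. For all $M\ge1$, $n>dM$ and $x\ge0$, with $\theta$ given by (3.3),*
$$
\mathsf E_n|Y(x)-\mu(x)|\le C\bigl(1+\mu(x)\bigr)^{1-\chi/2}.
$$

*Proof.* **Step 1: reduction.** We may assume that $M$ is large, since $|Y-\mu|\le M$. If $\theta<1$ and $\kappa_M\ge\kappa^*$, the claim follows from (4.4).

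If $A\le A_0$ and $\kappa_M<\kappa^*$, then (3.4) gives $n-dM\le M\sigma^2\le C$. Both $Y(x)$ and $\mu(x)$ are at most $n-dM$ for $x>d$, and both equal $M$ for $x\le d$. So the claim holds here too.

By (4.2), the remaining cases are $\theta=1$ (where we put $A=\infty$), and $A>A_0$ with $B\le C$. For $\nu>0$ we have $B\asymp M$, so we may assume $\nu\le0$.

**Step 2: a cut-off.** Let $Z_m(k)$ be the coefficient of $z^k$ in $W(z)^m$, and put $\hat\mu=1+\mu$. We find a number $H$, with $1\le H\le CA$, such that
$$
\mu(H)+\mathsf E_nY(H)\le C, \tag{6.1}
$$
$$
\frac MH\sum_{x\le j<H}jf_j\le C\hat\mu(x)^{1-\chi}\qquad(0\le x<H), \tag{6.2}
$$
$$
e^{-C/H}\le\frac{Z_{M-2}(k+1)}{Z_{M-2}(k)}\le e^{C/H}\qquad(k\ge n-2H). \tag{6.3}
$$
For the upper bound in (6.3), it suffices to find $\theta_1$ with
$$
e^{-C/H}\le\theta_1<1,\qquad M\eta(\theta_1)\le n-2H. \tag{6.4}
$$
Indeed, we then have $k\ge dM$, so the coefficients are positive. Proposition 3.3(b), applied at $\theta_1$, gives $\theta_1Z_{M-2}(k+1)\le Z_{M-2}(k)$.

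*Case $\nu=-\gamma<0$.* Here $B\asymp MA^{-\gamma}$, so $A\ge A_1:=c_1M^{1/\gamma}$ for some $c_1>0$. By (4.2), the variance satisfies $\sigma^2(e^{-t})\ge ct^{\gamma-2}$ for small $t$. With $\theta_1=e^{-2/A_1}$, we get
$$
n-M\eta(\theta_1)\ge M\int_{1/A_1}^{2/A_1}\sigma^2(e^{-t})\,dt\ge2c_2M^{1/\gamma}
$$
for some $c_2>0$. Thus (6.4) holds with $H=c_2M^{1/\gamma}$.

By Lemma 3.2, there is $r_0=1-C/H$ with $(M-2)\,T[r_0,1]\ge1$. The series
$$
(1-r_0z)W(z)^{M-2}=(w_dz^d)^{M-2}\exp\sum_{k\ge1}\frac{z^k}k\Bigl((M-2)\int r^k\,T(dr)-r_0^k\Bigr)
$$
then has non-negative coefficients. Hence $Z_{M-2}(k+1)\ge r_0Z_{M-2}(k)$, which completes (6.3).

We have $f_j\le C(j+1)^{-\gamma-1}$ for all $j$, with a matching lower bound for $d\le j\le5H$. So $\mu(x)\asymp(H/(x+1))^\gamma$ for $x\le H$, and in particular $\mu(H)\le C$. As $j/H\le(j/H)^{\chi\gamma}$ for $j<H$, the left side of (6.2) is at most $C(H/(x+1))^{\gamma(1-\chi)}$. This proves (6.2).

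To finish (6.1), we merge two large outputs into one. For $k\ge2H$,
$$
\sum_{i+j=k,\ i,j\ge H}w_iw_j\le CH^{-\gamma}w_{k-d}\,w_d .
$$
Multiplying by $Z_{M-2}(n-k)/Z_M(n)$ and summing over $k$ gives
$$
\mathsf P_n(X_1\ge H,\,X_2\ge H)\le CM^{-1}\mathsf P_n(X_1\ge H).
$$
Hence $\mathsf E_n[Y(H)(Y(H)-1)]\le C\,\mathsf E_nY(H)$. By Jensen's inequality, $\mathsf E_nY(H)\le C+1$.

*Case $\nu=0$.* Here $\theta<1$. By (3.2), $B\asymp M/\log A$ and $n=M\eta\asymp MA/\log A$. Put $H=n/4$, so that $H\asymp AB\le CA$. The quantities $Y(H)$, $\mu(H)$ and the left side of (6.2) are each at most $n/H=4$. This gives (6.1) and (6.2).

Since $M\le C\log A$ and $H\ge cA/\log A$, the number $H$ is large and $M\le C\log H$. Take $\theta_1=e^{-t/H}$ with a constant $t\ge1$. For $H\ge\max\{t,A_0\}^2$,
$$
M\eta(\theta_1)\le\frac{CMH}{t\log(H/t)}\le\frac{C'H}t ,
$$
where $C'$ does not depend on $t$. For large $t$ this is at most $2H=n-2H$, which gives (6.4).

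For $j\ge1$ we have $jw_j=\mathsf Ee^{-\rho/G_j}$, where $G_j$ has the gamma law with shape $j$. So $jw_j$ is non-decreasing. It follows that
$$
kZ_m(k)=m\sum_{j\ge1}jw_jZ_{m-1}(k-j)
$$
is non-decreasing in $k$. The ratio in (6.3) is therefore at least $k/(k+1)$, where $k\ge2H$. This completes (6.3).

**Step 3: two moments.** By (6.3) and $H\le CA$, for $d\le i,j<H$,
$$
\mathsf P_n(X_1=i,X_2=j)=w_iw_j\frac{Z_{M-2}(n-i-j)}{Z_M(n)}=c_*f_if_j\Bigl(1+O\Bigl(\frac{i+j}H\Bigr)\Bigr),
$$
where $c_*$ does not depend on $i,j$. Summing with the help of (6.1) and (6.2) gives, for $0\le x,y<H$,
$$
M^2\,\mathsf P_n(x\le X_1<H,\ y\le X_2<H)=c_*\hat\mu(x)\hat\mu(y)\bigl(1+O(\hat\mu(x)^{-\chi}+\hat\mu(y)^{-\chi})\bigr). \tag{6.5}
$$
At $x=y=0$ the probability is $1-O(1/M)$, by (6.1). Hence $c_*=1+O(M^{-\chi})$.

Let $V=Y(x)-Y(H)$ and $\hat\mu=\hat\mu(x)\le M+1$. Taking $y=x$ and then $y=0$ in (6.5) gives
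$$
\mathsf E_n[V(V-1)]\le\hat\mu^2+C\hat\mu^{2-\chi},\qquad\mathsf E_nV\ge\hat\mu-C\hat\mu^{1-\chi}.
$$
Therefore
$$
\mathsf E_n(V-\hat\mu)^2=\mathsf E_n[V(V-1)]-(2\hat\mu-1)\,\mathsf E_nV+\hat\mu^2\le C\hat\mu^{2-\chi}.
$$
Together with (6.1), this proves the theorem for $x<H$. For $x\ge H$ it follows from (6.1) alone. ∎

### 6.2. The exact domain of the incomplete gamma shape

**Corollary 6.2.** *Fix $\nu$ and $\alpha$. Let $M$ and $n>dM$ vary arbitrarily, with $\theta$ given by (3.3).*

(a) *If $v$ varies so that $\mu(v)\to\infty$, then $\sup_{0\le x\le v}|Y(x)/\mu(x)-1|\to0$ in $\mathsf P_n$-probability.*

(b) *The function $\varphi_\nu$ is the limit shape under $\mathsf P_n$ for some scaling if and only if $\theta<1$ eventually and $A,B\to\infty$. Equivalently, $M\to\infty$ and the following condition holds.*

| Range of $\nu$ | Condition on $n$ |
|---|---|
| $\nu>0$ | $n\gg M$ |
| $\nu=0$ | $n\gg M$ and $\log n\ll M$ |
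| $-1<\nu<0$ | $M\ll n\ll M^{-1/\nu}$ |
| $\nu=-1$ | $n\gg M$ and $\rho\log M-n/M\to+\infty$ |
| $-2<\nu<-1$ | $M^{-1/\nu}\ll M\eta_c-n\ll M$ |
| $\nu=-2$ | $\sqrt M\log M\ll M\eta_c-n\ll M$ |
| $\nu<-2$ | $M^{1+1/\nu}\ll M\eta_c-n\ll M$ |

*Proof.* (a) Fix $\varepsilon\in(0,1)$. Divide the integers $0\le j\le\lceil v\rceil$ into blocks on which $(1+\varepsilon)^k\le\mu(j)/\mu(v)<(1+\varepsilon)^{k+1}$, for $k\ge0$. By Theorem 6.1, the probability that $|Y/\mu-1|>\varepsilon$ at an endpoint of some block is at most
$$
C\varepsilon^{-1}\sum_{k\ge0}\bigl((1+\varepsilon)^k\mu(v)\bigr)^{-\chi/2}\to0 .
$$
Outside this event, monotonicity gives $(1-\varepsilon)/(1+\varepsilon)\le Y/\mu\le(1+\varepsilon)^2$ on $[0,v]$.

(b) Sufficiency follows from Theorem 4.1(c) and Remark 4.1. Conversely, let $\varphi_\nu$ be the limit shape under a scaling $a,b$. Theorem 6.1 and (2.1) give $\mu(ax)/b\to\varphi_\nu(x)$. The derivation of the first three limits in (4.6) uses only this convergence and (3.1), which also holds at $\theta=1$. Hence $a(1-\theta)\to1$, so $\theta<1$ eventually and $A\sim a$. The fourth limit then gives $B\sim b$.

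It remains to translate these conditions. The requirement that $\theta<1$ and $A\to\infty$ means that $n/M$ tends to $\eta_c$ from below. For $\nu>-1$, the table follows from (3.2) and $n=M\eta$.

For $\nu=-\gamma\le-1$, we have $B\to\infty$ if and only if $A\ll M^{1/\gamma}$. If $\gamma=1$, Lemma 3.1 gives $\sum_jjw_j\theta^j=\log A+O(1)$ and $W(\theta)=1/\rho+O(A^{-1}\log A)$. So $\eta=\rho\log A+O(1)$, which gives the fourth row. If $\gamma>1$, then $\sigma^2\asymp\mathsf EX_1^2$, and (3.2) yields
$$
\eta_c-\eta=\int_0^{1/A}\sigma^2(e^{-t})\,dt\asymp\begin{cases}A^{1-\gamma}&(1<\gamma<2),\\ A^{-1}\log A&(\gamma=2),\\ A^{-1}&(\gamma>2).\end{cases}
$$
This gives the last three rows. ∎

*Remark 6.1.* The threshold $M^{1+1/\nu}$ in the last row agrees with the scale found in [1, Theorem 2.2], at which the largest output changes from Fréchet to Gumbel statistics.

## 7. Conclusion

Apart from rectangles, the limit shapes of independent GIGP samples are exactly the functions (4.5). When $\nu$ and $\beta$ are bounded and $A,B\to\infty$, the curve $\varphi_{\nu,\beta}$ approximates the diagram away from the origin with mean error of exact order $A^{-1}+B^{-1/2}$. The same order, and the same range of relative accuracy, hold when the area is fixed at its expected value.

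For fixed $\nu$ and $\alpha$, we have also found exactly when a diagram of given area has the incomplete gamma shape. We have not classified the fixed-area limit shapes when $\nu$ and $\alpha$ vary outside the scope of Theorem 4.1, and we do not claim that the exponent in Theorem 6.1 is optimal.

## Appendix A. An integral representation for the generating function

*Proof of Lemma 3.2.* Put
$$
\Phi(s)=\frac{W'(1-s)}{W(1-s)}-\frac d{1-s}\qquad(0<s<1).
$$
It suffices to show that
$$
\Phi(s)=\frac{\max\{\nu,0\}}s+\int_0^\infty\frac{\tau(u)\,du}{s+u}, \tag{A.1}
$$
where $\tau\ge0$ and, for $\nu<0$, $\tau(u)\asymp u^{|\nu|-1}$ as $u\to0$. Indeed, let $T$ be the image of $\max\{\nu,0\}\delta_0+\tau(u)\,du$ under the map $r=1/(1+u)$. Integrating (A.1) in $z=1-s$ gives the lemma for $0<z<1$, and hence for $|z|<1$ by analytic continuation.

*Case $\alpha>0$.* Summing the series under the integral sign gives $W(1-s)=2(\alpha/2)^\nu s^{-\nu/2}K_\nu(y)$, where $y=\alpha\sqrt s$. The derivative $W'$ is given by the same formula with $\nu+1$ in place of $\nu$. The identities $K_{-\nu}=K_\nu$ and $K_{\nu+1}(y)=K_{\nu-1}(y)+(2\nu/y)K_\nu(y)$ yield
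$$
\Phi(s)=\frac{\max\{\nu,0\}}s+\frac{\alpha^2}2\,\frac{K_{|\nu|-1}(y)}{yK_{|\nu|}(y)} .
$$
Grosswald's formula [8] (see also Ismail [11]) states that, for $\gamma\ge0$ and $y>0$,
$$
\frac{K_{\gamma-1}(y)}{yK_\gamma(y)}=\frac2{\pi^2}\int_0^\infty\frac{dt}{t\,(y^2+t)\,|H^{(1)}_\gamma(\sqrt t)|^2},
$$
where $H^{(1)}_\gamma$ is the Hankel function. So (A.1) holds with
$$
\tau(u)=\bigl(\pi^2u\,|H^{(1)}_{|\nu|}(\alpha\sqrt u)|^2\bigr)^{-1}.
$$
The behaviour at zero follows from $|H^{(1)}_\gamma(t)|\asymp t^{-\gamma}$ as $t\to0$, for $\gamma>0$ [12, §10.7].

*Case $\alpha=0$, $\nu>0$.* Here $W(1-s)=\Gamma(\nu)s^{-\nu}$, so $\tau=0$.

*Case $\alpha=0$, $\nu=-\gamma\in(-1,0]$.* Now $W(1-s)$ is a multiple of $1-s^\gamma$ if $\gamma>0$, and equals $-\log s$ if $\gamma=0$. Accordingly,
$$
\Phi(s)=\frac{\gamma s^{\gamma-1}}{1-s^\gamma}-\frac1{1-s}\qquad\text{or}\qquad\Phi(s)=-\frac1{s\log s}-\frac1{1-s}.
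$$
Both functions are holomorphic on $\mathbb C\setminus(-\infty,0]$, since the poles at $s=1$ cancel. Moreover, $\Phi(s)\to0$ at infinity and $s\Phi(s)\to0$ at zero, uniformly in the argument of $s$. Cauchy's formula on a keyhole contour gives (A.1) with $\tau(u)=\pi^{-1}\operatorname{Im}\Phi(-u-i0)$, that is,
$$
\tau(u)=\frac{\gamma\sin(\pi\gamma)\,u^{\gamma-1}}{\pi\,|1-u^\gamma e^{i\pi\gamma}|^2}\qquad\text{or}\qquad\tau(u)=\frac1{u\,(\log^2u+\pi^2)} .
$$
These functions have the required properties. ∎

## References

[1] Armendáriz, I., Grosskinsky, S., Loulakis, M. Zero-range condensation at criticality. *Stochastic Process. Appl.* **123** (2013), 3466–3496; arXiv:0912.1793.

[2] Armendáriz, I., Loulakis, M. Thermodynamic limit for the invariant measures in supercritical zero range processes. *Probab. Theory Related Fields* **145** (2009), 175–188.

[3] Bogachev, L.V., Nuermaimaiti, R., Voss, J. Limit shape of the generalized inverse Gaussian-Poisson distribution. arXiv:2303.08139 (2023).

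[4] Bondesson, L. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Lecture Notes in Statistics, **76**. Springer: New York, 1992.

[5] Diaconis, P., Freedman, D.A. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.* **1** (1988), 381–410.

[6] Erlihson, M.M., Granovsky, B.L. Limit shapes of Gibbs distributions on the set of integer partitions: the expansive case. *Ann. Inst. Henri Poincaré Probab. Stat.* **44** (2008), 915–945.

[7] Fatkullin, I., Xue, J. Limit shapes for Gibbs partitions of sets. arXiv:2008.01851 (2020).

[8] Grosswald, E. The Student $t$-distribution of any degree of freedom is infinitely divisible. *Z. Wahrsch. Verw. Gebiete* **36** (1976), 103–109.

[9] Halgreen, C. Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Z. Wahrsch. Verw. Gebiete* **47** (1979), 13–17.

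[10] Holst, L. Some conditional limit theorems in exponential families. *Ann. Probab.* **9** (1981), 818–830.

[11] Ismail, M.E.H. Bessel functions and the infinite divisibility of the Student $t$-distribution. *Ann. Probab.* **5** (1977), 582–585.

[12] *NIST Handbook of Mathematical Functions*, Olver, F.W.J. et al., Eds. Cambridge University Press: Cambridge, 2010.

[13] Janson, S. Simply generated trees, conditioned Galton–Watson trees, random allocations and condensation. *Probab. Surveys* **9** (2012), 103–252.

[14] Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** (1990), 1269–1283.

[15] Pavlov, Yu.L., Cheplyukova, I.A. Random graphs of Internet type and the generalised allocation scheme. *Discrete Math. Appl.* **18** (2008), no. 5; doi:10.1515/DMA.2008.033.

[16] Peyen, J.C., Bogachev, L.V., Martin, P.P. Boltzmann distribution on "short" integer partitions with power parts: limit laws and sampling. arXiv:2303.16960 (2023).

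[17] Sichel, H.S. A bibliometric distribution which really works. *J. Amer. Soc. Inf. Sci.* **36** (1985), 314–321.

[18] Steutel, F.W., van Harn, K. Discrete analogues of self-decomposability and stability. *Ann. Probab.* **7** (1979), 893–899.

[19] Vershik, A.M. Statistical mechanics of combinatorial partitions, and their limit shapes. *Funct. Anal. Appl.* **30** (1996), 90–105.

[20] Wellner, J.A. Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* **45** (1978), 73–88.
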